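\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ber}{\mathrm{Ber}}

\begin{document}

\title{A Covert Queueing Channel in Round Robin Schedulers with Background Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two users who are alone on a round robin scheduler can covertly communicate at $\log\varphi\approx0.6942$ bits per time slot, where $\varphi$ is the golden ratio. We ask how much protection is gained when innocent users share the scheduler. In our model these users have independent Bernoulli arrivals and unbounded buffers, and the colluding pair may adapt freely but must keep the system stable. For one background user of rate $r\ge(7+\sqrt5)/22\approx0.4198$, we prove that the capacity is exactly $(1-r)\log\varphi$, so the randomness of that user's traffic gives no protection. Below this threshold the capacity is not monotone: more background traffic can make the channel faster. For $K\ge3$ equal-rate background users with total load $\rho$ close enough to one, the channel carries more than one bit for each slot that they leave unused. If $K\to\infty$ with $K(1-\rho)\to0$ and $1-\rho\ge2^{-K}$, the capacity per unused slot tends to $\log(1+2\cos\frac{2\pi}{7})\approx1.168$ bits.
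\end{abstract}

\begin{IEEEkeywords}
Covert Queueing Channel, Round Robin Scheduler, Background Traffic, Capacity.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{scheduler} that serves several users lets each of them affect the delays of the others. Two users who are forbidden to communicate can exploit this: one chooses when to submit packets, and the other reads the message from the times at which his own packets depart. Such channels have been studied in time-sharing systems at least since Huskamp \cite{huskamp}, and are now called covert queueing channels (CQCs).

For a round robin scheduler with two users, Ghassami, Yekkehkhany and Kiyavash \cite{gyk} showed that the capacity is $\log\varphi$ bits per slot, where $\varphi=(1+\sqrt5)/2$.\footnote{We write $\log$ for the base 2 logarithm and $h$ for binary entropy.} It is attained by a receiver who always has a packet waiting. The same constant appears in Millen's earlier finite-state analysis \cite{millen}. The leakage of round robin from a user who does not cooperate is studied in \cite{gong,kadloor}.

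A real scheduler also serves users who take no part in the scheme, and their traffic is usually regarded as noise. Moskowitz, Greenwald and Kang \cite{timedz} model a noisy CPU scheduling channel as a memoryless timed Z-channel. The work closest to ours is by Ghassami and Kiyavash \cite{fcfs}, who add a third user with Bernoulli traffic to a first-come-first-served scheduler. There, the third user's packets are additive noise on the counts that the receiver observes. Bhadra et al.\ \cite{aloha} bound the rate of covert signaling over slotted ALOHA, where the signaling interacts with the queues of the legitimate users. To our knowledge, the capacity of the round robin CQC with queued background traffic has not been considered.

In this paper we ask whether background users protect a round robin scheduler. The scheduler reacts only to whether a queue is empty, so a background user with a long queue is perfectly predictable. The sender, Alice, and the receiver, Bob, can create such queues on purpose. The difficulty lies in the converse. The background queues form an unbounded hidden state that stores Alice's past actions, and Bob can probe it adaptively.

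Our contributions, for the model of Section \ref{sec:model}, are as follows.
\begin{itemize}
\item For one background user of rate $r\ge r^*=(7+\sqrt5)/22$, we show that the capacity is $(1-r)\log\varphi$. We also find the capacity just below $r^*$, where this formula stops being true (Section \ref{sec:coding}).
\item We show that the capacity is exactly $2/5$ at $r=2/5$ and at most $3/8$ at $r=1/3$. Both values are smaller than the capacity at $r^*$ (Section \ref{sec:moderate}).
\item For two or more heavily loaded background users, we give a scheme that beats every scheme in which Bob always has a packet waiting. We prove that it is asymptotically optimal in a regime of many users and heavy load (Section \ref{sec:many}).
\end{itemize}

Our codes use Shannon's noiseless channel with unequal symbol costs \cite{shannon}. The idea of building a backlog before signaling appears, for other queues, in \cite{fcfs,soltani}. Our converses use the duality bound on mutual information \cite{topsoe}. Two of them combine it with a potential function, in the spirit of the bounds for finite-state channels in \cite{huleihel}.

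\section{System Model}
\label{sec:model}

The scheduler serves Alice, Bob, and $K\ge1$ background users. Each user has a separate unbounded queue, which is initially empty. In each slot $t=1,2,\dots$, each user may submit one packet at the beginning of the slot, and at most one packet is served. The background users submit packets according to independent Bernoulli processes of rate $r>0$. Their total load is $\rho=Kr<1$.

Service proceeds in \emph{rounds}. In the first slot of a round, after the arrivals, the scheduler \emph{lists} the nonempty queues. It then serves one packet from each listed queue in consecutive slots: first Bob, then Alice, then the background users. If no queue is listed, the round is a single idle slot. With the background users removed, this is the scheduler of \cite{gyk}.

Alice and Bob receive acknowledgments of their own departures and observe nothing else. Since Bob is served first, each of his departures marks the start of a round.

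\begin{definition}
An $(n,M,\epsilon)$-code consists of two strategies and a decoder. Alice decides whether to submit in each slot from her past acknowledgments and a message $W$, uniform on $\{1,\dots,M\}$ and independent of the background arrivals. Bob decides from his past acknowledgments. The decoder recovers $W$ from Bob's acknowledgments in slots $1,\dots,n$ with error probability at most $\epsilon$.
\end{definition}

\begin{definition}
A rate $R$ is achievable if there is a sequence of codes with $n\to\infty$, $\epsilon\to0$ and $\liminf\frac1n\log M\ge R$ that is \emph{stable}: the expected total number of queued packets is $o(n)$, uniformly over slots $1,\dots,n$. The capacity $C_K(r)$ is the supremum of the achievable rates.
\end{definition}

A slot is \emph{spare} if no background packet is served in it. By stability, the expected number of spare slots among the first $n$ is
\begin{equation}
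\label{eq:spare}
(1-\rho)n+o(n).
\end{equation}
Thus $C_K(r)/(1-\rho)$ is the capacity in bits per spare slot.

We will need the following description of the rounds. Let $a_k,b_k\in\{0,1\}$ indicate whether Alice and Bob are listed in round $k$, and let $S_k$ be the number of listed background users. The round has length $L_k=\max\{1,a_k+b_k+S_k\}$. Let $X_{k,i}$ be the number of packets of background user $i$ that arrive between the listings of rounds $k-1$ and $k$. Let $u_{k,i}$ be the number of packets in that queue at the listing of round $k$, not counting the one about to be served. Then
\begin{equation}
\label{eq:lindley}
u_{k,i}=(u_{k-1,i}+X_{k,i}-1)^+,
\end{equation}
where $u_0=0$ and $L_0=1$.

The \emph{past} of round $k$ consists of $W$ and $(u_l,S_l)_{l<k}$. It determines all earlier acknowledgments, and hence $a_k$ and $b_k$. Given the past, the $X_{k,i}$ are independent with distribution $\mathrm{Bin}(L,r)$, where $L=L_{k-1}$.

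Call queue $i$ \emph{uncertain} in round $k$ if $u_{k-1,i}=u_{k,i}=0$. Every other background queue is listed. Given the past and $u_k$, all that is known about an uncertain queue is that $X_{k,i}\le1$. The uncertain queues are therefore listed independently, each with probability
\begin{equation}
\label{eq:theta}
\theta_L=\frac{Lr}{1-r+Lr}.
\end{equation}

\section{Coding Theorem}
\label{sec:coding}

We first describe a signaling scheme for general $K$. Suppose that no background queue ever empties, and that after a departure in slot $t$, Bob submits his next packet in slot $t+\tau$. Alice's actions in the rounds from one of his departures to the next form a binary word $\mathbf a=(a_1,\dots,a_{|\mathbf a|})$. Define its \emph{cost} and \emph{duration} by
\[
c(\mathbf a)=1+\sum_k a_k,\qquad T(\mathbf a)=K|\mathbf a|+c(\mathbf a).
\]
The cost is the number of spare slots used, and the duration is what Bob observes.

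\begin{definition}
For $\tau\ge1$, a $\tau$-alphabet is a finite set of nonempty words with distinct durations, such that each word has duration at least $\tau$ and each of its nonempty proper prefixes has duration less than $\tau$.
\end{definition}

\begin{lemma}
\label{lem:ach}
Let $P$ be a distribution on a $\tau$-alphabet, with mean cost $\bar c$ and mean word length $\bar m$. If
\[
\frac1r-K\le\frac{\bar c}{\bar m}<2,
\]
then $C_K(r)\ge(1-\rho)H(P)/\bar c$.
\end{lemma}

The proof is in Appendix \ref{app:ach}. Alice and Bob first overload the scheduler briefly, so that every background queue becomes long. They then signal at the pace that keeps these queues level.

For the converses we give Bob side information. A \emph{transcript} is a finite-valued random variable $G$ that determines his acknowledgments in the first $n$ slots. By Fano's inequality, every achievable rate is at most $\limsup I(W;G)/n$. We use the following standard bounds. A \emph{test measure} is a nonnegative measure of total mass at most one.

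\begin{lemma}
\label{lem:dual}
(a) For every test measure $Q$,
\[
I(W;G)\le\E\log\frac{P(G\mid W)}{Q(G)}.
\]
(b) Let $G=(G_1,G_2,\dots)$ be a finite sequence of reports, and let $H_i$ determine $W,G_1,\dots,G_{i-1}$. If $Q_i$ is a test measure determined by $G_1,\dots,G_{i-1}$, then
\[
I(W;G)\le\sum_i\E\,D(P_{G_i\mid H_i}\,\|\,Q_i).
\]
\end{lemma}
\begin{proof}
In (a) the right side exceeds the left by $D(P_G\|Q)\ge0$. For (b), use the chain rule and $I(W;G_i\mid G^{i-1})\le I(H_i;G_i\mid G^{i-1})$, and apply (a) conditionally on $G^{i-1}$.
\end{proof}

When the number of reports is random, we pad the sequence with blanks. In our applications the earlier reports determine whether the next one is blank, so blanks contribute nothing.

We can now state the capacity with one background user. Let
\[
r^*=\frac{1}{2+\varphi^{-2}}=\frac{7+\sqrt5}{22}\approx0.4198.
\]

\begin{theorem}
\label{thm:one}
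For $r^*\le r<1$,
\[
C_1(r)=(1-r)\log\varphi.
\]
Moreover, there is $r_1<r^*$ such that for $r_1\le r<r^*$,
\[
C_1(r)=r\,h\!\left(\tfrac1r-2\right)<(1-r)\log\varphi.
\]
\end{theorem}

The proof is in Appendix \ref{app:one}. For $r\ge r^*$, Alice and Bob get as much from each spare slot as they would from a slot of a scheduler that served nobody else. The threshold $r^*$ is the service rate that a backlogged third user receives while they run the optimal code of \cite{gyk}. Below it, Alice must send more ones than she would like in order to keep that user backlogged.

\section{Moderate Load Regime}
\label{sec:moderate}

Take $K=1$ and $1/3<r<r^*$. Apply Lemma \ref{lem:ach} with $\tau=1$, the words $0$ and $1$, and $P(1)=1/r-2$. This gives
\begin{equation}
\label{eq:mid}
C_1(r)\ge r\,h\!\left(\tfrac1r-2\right).
\end{equation}
The right side tends to zero as $r$ decreases to $1/3$. A round has at most three slots, so a user of rate less than $1/3$ cannot be kept backlogged. This suggests that a lighter background user can be more harmful to the covert channel than a heavier one. The next theorem confirms this against all strategies.

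\begin{theorem}
\label{thm:dip}
We have $C_1(1/3)\le3/8$ and $C_1(2/5)=2/5$. In particular,
\[
C_1(1/3)<C_1(2/5)<C_1(r^*)\approx0.4028,
\]
so the capacity is not monotone in the background rate.
\end{theorem}

The proof is in Appendix \ref{app:dip}. It ends with twelve numerical inequalities, which are listed in Table \ref{tab}. An operator who raises the rate of cover traffic from $1/3$ to $2/5$ takes slots away from Alice and Bob, and still increases their capacity.

\section{Many-User Case}
\label{sec:many}

In \cite{gyk}, and during the signaling in Theorem \ref{thm:one}, Bob takes part in every round. A receiver who always does so cannot exceed $\log\varphi$ bits per spare slot.

\begin{lemma}
\label{lem:greedy}
For every $K$, stable codes in which Bob is listed in every round achieve rate at most $(1-\rho)\log\varphi$.
\end{lemma}
\begin{proof}
Condition on the background arrivals, which are independent of $W$. Bob's departures are then determined by the word $(a_k)$ formed by the rounds that start by slot $n$. The possible words are prefix-free, and $\varphi^{-1}+\varphi^{-2}=1$, so the weights $\varphi^{-\sum_k(1+a_k)}$ sum to at most one. The entropy of the word is therefore at most $\E\sum_k(1+a_k)\log\varphi$. Now use \eqref{eq:spare}.
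\end{proof}

With two or more backlogged users, Bob can do better by timing his packet so that it sometimes just misses a round.

\begin{example}
Let $K=2$ and $\tau=4$, and let Bob depart in slot $t$. If Alice takes part in that round, the next round starts at $t+4$ and Bob catches it. Otherwise it starts at $t+3$ and he misses it. He then departs at $t+5$ or $t+6$, according to whether Alice takes part in the missed round. The words $1,00,01$ thus have durations $4,5,6$ and costs $2,1,2$. With probabilities $\frac14,\frac12,\frac14$, they carry one bit per spare slot.
\end{example}

For $m\ge2$, let $\lambda_m$ be the positive solution of
\[
\lambda_m^{-2}+\sum_{c=1}^m\lambda_m^{-c}=1.
\]
Then $\log\lambda_2=1$ and $\log\lambda_3\approx1.103$. The sequence increases to the largest root of $\lambda^3-2\lambda^2-\lambda+1$, which is
\[
\lambda=1+2\cos\frac{2\pi}7\approx2.247.
\]

\begin{theorem}
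\label{thm:lower}
If $2\le m\le K$ and $mK(1-\rho)\le\rho$, then
\[
C_K(r)\ge(1-\rho)\log\lambda_m.
\]
\end{theorem}
\begin{proof}
Let $\tau=(m-1)K+2$. Take the words $1^j0^{m-1-j}$ for $1\le j\le m-1$, and the words $0^{m-1}j$ for $j\in\{0,1\}$. Their durations are $(m-1)K+1+j$ and $mK+1+j$, respectively. These are at least $\tau$, and they are distinct because $m\le K$. Every nonempty proper prefix has duration at most $(m-1)K+1$. So the words form a $\tau$-alphabet, with costs $2,\dots,m$ and $1,2$.

The distribution $P(\mathbf a)=\lambda_m^{-c(\mathbf a)}$ has $H(P)=\bar c\log\lambda_m$. Also $1/r-K=K(1-\rho)/\rho\le1/m\le\bar c/\bar m$. Finally, $c(\mathbf a)\le2|\mathbf a|$ for each word, with strict inequality for $0^m$. Lemma \ref{lem:ach} applies.
\end{proof}

For $K\ge3$ and heavy load, the channel therefore carries more than one bit per spare slot. Bob's waiting time can take about $K$ values, so one might expect a gain that grows without bound in $K$. The following converse rules this out in the regime of Corollary \ref{cor}.

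\begin{theorem}
\label{thm:upper}
There are absolute constants $c_0$ and $K_0$ such that, for $K\ge K_0$ and $5/6\le\rho<1$,
\[
C_K(r)\le(1-\rho)\Big(\log\lambda+\frac{c_0}K\Big)+2\cdot4^{-K}.
\]
\end{theorem}

The proof is in Appendix \ref{app:upper}. If most background queues are uncertain, a packet of Alice is easily mistaken for a background packet and conveys less than $\log\lambda$ bits. Otherwise the round is long, and Bob can aim at essentially only one round boundary with each packet.

Taking $m=\min\{K,\lfloor\rho/(K(1-\rho))\rfloor\}$ in Theorem \ref{thm:lower} makes the two bounds meet.

\begin{corollary}
\label{cor}
If $K\to\infty$ with $K(1-\rho)\to0$ and $1-\rho\ge2^{-K}$, then
\[
\frac{C_K(\rho/K)}{1-\rho}\longrightarrow\log\Big(1+2\cos\frac{2\pi}7\Big)\approx1.168.
\]
\end{corollary}

\section{Conclusion}

Bernoulli background traffic gives a round robin scheduler little protection when the colluding users can keep it queued. One background user of rate at least $r^*$ leaves the capacity per spare slot unchanged, and at moderate load, raising that user's rate can raise the capacity itself. Several users near full load increase the capacity per spare slot, which tends to about $1.168$ bits in the regime of Corollary \ref{cor}. We have not determined $C_1(r)$ for $r<r_1$ other than $r=2/5$, or $C_K(r)$ for any fixed $K\ge2$. Our codes rely on long background queues, so the effect of small buffers is also left open.

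\appendices

\section{Proof of Lemma \ref{lem:ach}}
\label{app:ach}

Let $N$ be large. Implied constants may depend on $K$, $r$, the alphabet and $P$. The code consists of a warm-up followed by $N$ frames, and has length $n=\Theta(N^2)$. Let $\mathcal E$ be the event that, for every background user and every $t\le n$, the number of arrivals up to slot $t$ is within $N^{5/4}$ of $rt$. By Kolmogorov's inequality, $P(\mathcal E)\to1$.

\textbf{Warm-up:} Alice and Bob submit in slot 1. Each submits again in the slot after his or her departure, provided that the round of that departure started before slot $N^{3/2}$. Both are then listed in every round up to and including the first one that starts in a slot $t\ge N^{3/2}$. Both learn $t$, since they depart in slots $t$ and $t+1$.

In these rounds the background users receive at most a fraction $K/(K+2)$ of the slots. This is less than $\rho$, because $1/r-K<2$. So on $\mathcal E$ their total backlog reaches $\Omega(N^{3/2})$. By \eqref{eq:lindley},
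\[
u_{k,i}=\max_{0\le l\le k}\ \sum_{l<j\le k}(X_{j,i}-1),
\]
so on $\mathcal E$ any two of the $u_{k,i}$ differ by at most $4N^{5/4}$. Hence every background queue holds $\Omega(N^{3/2})$ packets. The first frame starts in slot $t+K+2$.

\textbf{Frames:} Fix integers $N_{\mathbf a}=NP(\mathbf a)+O(1)$ with sum $N$. In each frame Alice sends $N$ words, using each word $\mathbf a$ exactly $N_{\mathbf a}$ times, in an order chosen by the message. There are $2^{NH(P)-o(N)}$ such orders. She computes the starts of the rounds on the assumption that all background queues are nonempty, and submits at the start of each round whose bit is $1$. Bob submits in the first slot of the frame, and $\tau$ slots after each of his first $N$ departures in it. As long as the assumption holds, the gaps between his departures are the durations of the words, and he decodes without error.

The words and Bob's last packet occupy $N\bar m+O(1)$ rounds. By hypothesis, $\bar m\le r\bar c/(1-\rho)$. We can therefore append a fixed number of rounds in which both users are silent, so that a frame has $rN\bar c/(1-\rho)+O(1)$ rounds. Its length in slots is then
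\[
\frac{KrN\bar c}{1-\rho}+N\bar c+O(1)=\frac{N\bar c}{1-\rho}+O(1),
\]
and does not depend on the message.

Throughout the $N$ frames, the number of rounds since the warm-up thus differs by $O(N)$ from $r$ times the number of slots since the warm-up. On $\mathcal E$, each background queue changes by only $O(N^{5/4})$, so none empties and decoding succeeds. The total backlog is $O(N^{3/2})$ on $\mathcal E$ and $O(n)$ always, so the codes are stable. Their rate tends to $(1-\rho)H(P)/\bar c$.

\section{Proof of Theorem \ref{thm:one}}
\label{app:one}

In all converses we extend the code beyond slot $n$ by letting Bob submit in every later slot and keeping Alice silent. An \emph{epoch} runs from a slot $t$ in which Bob departs up to, but not including, his next departure. Let $t+\tau$ be the first slot after $t$ in which his queue is nonempty. He receives no acknowledgment in between, so $\tau$ is determined by his departures up to slot $t$. His next departure is at the first start of a round at or after $t+\tau$.

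\textbf{Converse:} Define
\[
g(r)=(1-r)\,r^{r/(1-r)}=2^{-h(r)/(1-r)}.
\]
We claim that $C_1(r)\le\beta+\gamma(1-r)$ whenever $\beta,\gamma\ge0$ satisfy
\begin{align}
2^{-2\beta-\gamma}+2^{-3\beta-2\gamma}&\le1,\label{eq:c1}\\
1+2^{-\beta}g(r)&\le2^{\gamma(1-r)}.\label{eq:c2}
\end{align}

The transcript begins with Bob's first departure time, which has at most two possible values. It then has one report for each epoch that starts by slot $n$. From the reports we compute a number $v\ge0$, initially zero. It will always be a lower bound on the length $q$ of the background queue just before the current epoch starts.

Consider an epoch that starts in slot $t$. Condition on $W$ and on all background arrivals before slot $t$. This fixes $q$, $v$, $\tau$ and Alice's bit $a$ in the first round. The arrival indicators $\xi_t,\xi_{t+1},\dots$ remain independent Bernoulli variables. Write $\Ber(\xi)$ for the probability of a string $\xi$ under this law. Let $T$ be the length of the epoch, $A$ the number of background arrivals in it, and $v'$ the next value of $v$. Set
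\[
\kappa=T-A+v'-v.
\]
We choose the report, $v'$ and a test measure so that the conditional divergence in Lemma \ref{lem:dual}(b) is at most
\begin{equation}
\label{eq:epoch}
\E[\beta T+\gamma\kappa].
\end{equation}

\emph{Case 1: $\tau\ge2$ or $v\ge1$.} Put $w=T-\max\{\tau,2\}$. We first check that $w\in\{0,1\}$, and that Alice is served in the epoch if $w=1$. If $\tau=1$, then $q\ge v\ge1$ and $T=2+a$. If $\tau\ge2$, the last round of the epoch is the one containing slot $t+\tau-1$. If this is Bob's round, then $T\le3$, and $w=1$ requires all three users to be listed. If it is a later round, then Bob is absent and it has at most two slots. In that case $w=1$ requires both other users to be listed.

The report consists of $w$ and $\xi=(\xi_t,\dots,\xi_{t+T-1})$. The background user is served at most $T-1-w$ times, so
\[
v'=(v+A-(T-1-w))^+
\]
is a valid lower bound. It satisfies $\kappa\ge1+w$. Take
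\[
Q(w,\xi)=2^{-\beta(2+w)-\gamma(1+w)}\,\Ber(\xi),
\]
which is a test measure by \eqref{eq:c1}. The conditional probability of a report $(w,\xi)$ is at most $\Ber(\xi)$. Since $T\ge2+w$, the divergence is at most \eqref{eq:epoch}.

\emph{Case 2: $\tau=1$ and $v=0$.} The epoch is a single round. The report consists of $T\in\{1,2,3\}$ and $\xi=(\xi_{t+1},\dots,\xi_{t+T-1})$. The bit $\xi_t$ is withheld. Packets that arrive after the listing are not served in this round, so we may take $v'=A-\xi_t$. Then $\kappa=T-\xi_t$. Let
\[
Q(T,\xi)=2^{-\beta T-\gamma(T-r)}\,g(r)^{\mathbf 1\{T=1\}}\,\Ber(\xi).
\]
By \eqref{eq:c1} and \eqref{eq:c2}, its mass is at most $2^{-\gamma(1-r)}(2^{-\beta}g(r)+1)\le1$. Given $T$, the string $\xi$ has law $\Ber$. So the divergence equals
\[
\E[\beta T+\gamma\kappa]-H(T)+P(T=1)\frac{h(r)}{1-r}.
\]
The value $T=1$ is possible only if $q=a=0$. In that case $P(T=1)=1-r$ and $H(T)=h(r)$, so the last two terms cancel. In all other cases their sum is $-H(T)\le0$. This proves the bound \eqref{eq:epoch}.

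We now sum over the epochs. Whether a slot belongs to an epoch is decided by earlier arrivals, so $\E A=r\,\E T$. The epochs end by slot $n+2$. The differences $v'-v$ telescope to at most the final backlog, whose mean is $o(n)$. Hence $I(W;G)\le(\beta+\gamma(1-r))n+o(n)$, which proves the claim.

Next we show that
\begin{equation}
\label{eq:strict}
1+g(r)<\varphi^{1-r}\qquad\text{for }2/5\le r<1.
\end{equation}
Put $y=1-r$ and $f(y)=g(1-y)/y$. Then
\[
\ln f(y)=-1+\sum_{j\ge1}\frac{y^j}{j(j+1)},
\]
so $f$ is convex. The affine function $\ln\varphi+\frac y2(\ln\varphi)^2$ exceeds $0.48$ at $y=0$ and $0.55$ at $y=3/5$. On the other hand, $f(0^+)=1/e$ and $f(3/5)=0.4^{2/3}<0.543$. So $f$ lies below this affine function on $(0,3/5]$. The affine function is in turn at most $(\varphi^y-1)/y$, and \eqref{eq:strict} follows.

By \eqref{eq:strict}, the choice $\beta=0$, $\gamma=\log\varphi$ gives $C_1(r)\le(1-r)\log\varphi$ for all $r\ge2/5$.

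For $r$ slightly less than $r^*$, let $p=1/r-2>\varphi^{-2}$ and
\[
\beta=\log\frac{p}{(1-p)^2}>0,\qquad\gamma=\log\frac{(1-p)^3}{p^2}.
\]
The two terms in \eqref{eq:c1} are then $1-p$ and $p$. As $r\uparrow r^*$, we have $(\beta,\gamma)\to(0,\log\varphi)$. Since \eqref{eq:strict} is strict at $r^*$, both $\gamma\ge0$ and \eqref{eq:c2} hold on some interval $[r_1,r^*)$. On this interval,
\begin{align*}
C_1(r)&\le\beta+\gamma(1-r)\\
&=r\big[(1-p)(2\beta+\gamma)+p(3\beta+2\gamma)\big]=r\,h(p).
\end{align*}

\textbf{Achievability:} Apply Lemma \ref{lem:ach} with $\tau=1$, the words $0$ and $1$, and $P(1)=p$. For $1/r-2\le p<1$ this gives
\[
C_1(r)\ge(1-r)\frac{h(p)}{1+p}.
\]
The difference $(1+p)\log\varphi-h(p)$ is the divergence between Bernoulli laws with parameters $p$ and $\varphi^{-2}$. So $h(p)/(1+p)\le\log\varphi$, with equality exactly at $p=\varphi^{-2}$. For $r\ge r^*$ this value of $p$ is allowed. For $r_1\le r<r^*$, the choice $p=1/r-2$ gives $r\,h(p)$, which is strictly less than $(1-r)\log\varphi$.

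\section{Proof of Theorem \ref{thm:dip}}
\label{app:dip}

\textbf{Converse:} The transcript is $u_1,L_1,u_2,L_2,\dots$, taken over the rounds that start by slot $n$. The earlier lengths determine $b_k$. Given the past, the law of $u_k$ depends only on $u_{k-1}$ and $L_{k-1}$, which have been reported. With this law as the test measure, the reports $u_k$ contribute zero in Lemma \ref{lem:dual}(b).

For the report $L_k$, condition on the past and on $u_k$, and call the divergence $\Delta_k$. Choose $\beta\ge1$ and positive weights $\omega_1,\omega_2,\omega_3$ with
\begin{equation}
\label{eq:weights}
\omega_1+\omega_2\le2^\beta,\qquad\omega_2+\omega_3\le2^\beta.
\end{equation}
Write $L=L_{k-1}$ and $\pi_L=P(\mathrm{Bin}(L,r)\le1)$. Define $\Phi_k=\pi_L^{-1}\log\omega_L$ if the background queue is uncertain in round $k$, and $\Phi_k=0$ otherwise. Given the past of round $k+1$, the mean of $\Phi_{k+1}$ is $\mathbf 1\{u_k=0\}\log\omega_{L_k}$. We will choose test measures such that, conditionally,
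\begin{equation}
\label{eq:bellman}
\Delta_k+\E\,\Phi_{k+1}\le\beta\,\E S_k+\Phi_k.
\end{equation}
The $\Phi_k$ are bounded, and $\sum_kS_k$ is at most the number of background arrivals by slot $n$. Summing \eqref{eq:bellman} therefore gives $I(W;G)\le\beta rn+O(1)$, and so $C_1(r)\le\beta r$.

Suppose first that the queue is not uncertain. Then $S_k=1$, and $L_k$ is a fixed element of $\{b_k+1,b_k+2\}$. If $u_k>0$, take the uniform measure on these two values. The left side of \eqref{eq:bellman} is then $1$. If $u_k=0$, take the probability measure proportional to $\omega$ on these two values. The left side is then $\log(\omega_{b_k+1}+\omega_{b_k+2})$. In both cases \eqref{eq:bellman} holds.

Suppose now that the queue is uncertain, and put $\theta=\theta_L$. If $b_k=1$, the law of $L_k$ on $\{1,2,3\}$ is $(1-\theta,\theta,0)$ or $(0,1-\theta,\theta)$, depending on $a_k$. If $b_k=0$, it is $(1,0,0)$ or $(1-\theta,\theta,0)$. Define
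\begin{gather*}
\psi(\theta)=(1-\theta)(\theta/0.7)^{\theta/(1-\theta)},\\
f_1=(\psi(\theta),\,0.7,\,\psi(1-\theta)),\qquad f_0=(1,\,g(1-\theta),\,0).
\end{gather*}
Substitution shows that $\sum_lP(l)\log(P(l)/f_b(l))=0$ for both laws $P$ that can occur with $b_k=b$. Take
\[
Q(l)=\frac{f_b(l)\,\omega_l}{\Gamma_b},\qquad\Gamma_b=\sum_{l=1}^3f_b(l)\,\omega_l.
\]
The left side of \eqref{eq:bellman} equals $\log\Gamma_b$. So it suffices that
\begin{equation}
\label{eq:check}
\max\{\Gamma_0,\Gamma_1\}\le2^{\beta\theta_L}\,\omega_L^{1/\pi_L},\qquad L=1,2,3.
\end{equation}

For $r=2/5$, take $\beta=1$ and $\omega=(1.06,0.94,0.94)$. For $r=1/3$, take $\beta=9/8$ and $\omega=(1.18,0.99,0.96)$. Both choices satisfy \eqref{eq:weights}, since $2^{9/8}>2.18$. Table \ref{tab} verifies \eqref{eq:check}. Hence $C_1(2/5)\le2/5$ and $C_1(1/3)\le3/8$.

\begin{table}[t]
\centering
\caption{Verification of \eqref{eq:check}. The values $\Gamma_0,\Gamma_1$ are rounded up and the right side is rounded down.}
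\label{tab}
\begin{tabular}{ccccccc}
\hline
$r$&$L$&$\theta_L$&$\pi_L$&$\Gamma_0$&$\Gamma_1$&Right side\\
\hline
$2/5$&1&$2/5$&$1$&1.235&1.395&1.398\\
&2&$4/7$&$21/25$&1.345&1.377&1.380\\
&3&$2/3$&$81/125$&1.422&1.411&1.442\\
\hline
$1/3$&1&$1/3$&$1$&1.327&1.527&1.530\\
&2&$1/2$&$8/9$&1.428&1.458&1.460\\
&3&$3/5$&$20/27$&1.503&1.465&1.510\\
\hline
\end{tabular}
\end{table}

\textbf{Achievability:} By \eqref{eq:mid}, $C_1(2/5)\ge\frac25h(\frac12)=\frac25$.

\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

Throughout, $K$ is large and implied constants are absolute. Since $r<1/K$ and $L\le K+2$, \eqref{eq:theta} gives $\theta_L\le2/3$.

We need one estimate. If $F\sim\mathrm{Bin}(d,q)$ and $\mu=(d+1)q$, then
\begin{equation}
\label{eq:inv}
\E\Big[\frac1F;\,F\ge1\Big]\le\frac1\mu+\frac1{\mu^2}+\frac8{\mu^3}.
\end{equation}
To see this, write $F^{(i)}=(F+1)\cdots(F+i)$. For $F\ge1$ we have $1/F\le1/F^{(1)}+1/F^{(2)}+8/F^{(3)}$. The binomial theorem gives $\E[1/F^{(i)}]\le1/((d+1)\cdots(d+i)q^i)\le\mu^{-i}$.

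\textbf{The transcript:} Let $U_k$ be the number of uncertain queues in round $k$. Call the round \emph{crowded} if $U_k\le K/2$, and \emph{sparse} otherwise. A crowded round has $S_k\ge K/2$. Let $e_k=a_k$ in a crowded round and $e_k=0$ in a sparse one, with $e_0=0$. Define
\[
G_k=(u_k,\;S_k+a_k-e_k),\qquad\ell_k=L_k-e_k.
\]
Thus the report $G_k$ counts Alice as a background user in a sparse round, and omits her in a crowded round.

Epochs are as in Appendix \ref{app:one}. If Bob does not depart in slot 1, we regard the slots before his first departure as one more epoch, with $\tau$ defined in the same way. For each epoch that starts by slot $n$, the transcript $G$ contains the list of its reports $G_k$ and the sum $j$ of its $e_k$. This determines the $b_k$, the $\ell_k$, and the length $j+\sum\ell_k$ of each epoch. It therefore determines Bob's departures. All rounds in $G$ start by slot $n$. The message and the reports $G_k$ determine, inductively, all the $a_k$, $b_k$ and $S_k$. Hence $P(G\mid W)$ is the product of the probabilities of the $G_k$ given their pasts.

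Let $P_L$ be the law of $Z_k=(u_k,S_k)$ given $u_{k-1}$ and $L_{k-1}=L$. With $\eta=4^{-K}$, set
\[
Q_k=(1-\eta)P_{\ell_{k-1}}+\eta\,\mathrm{Unif}.
\]
Here $\mathrm{Unif}$ is uniform on the reports that can follow $u_{k-1}$ for some $L\le K+2$ and some $a_k$. There are at most $(K+3)^{K+1}$ of them.

\textbf{Step 1: One round.} Let $\Delta_k$ be the divergence of the law of $G_k$, given the past, from $Q_k$. We show that
\begin{multline}
\label{eq:round}
\Delta_k\le\E[a_k-e_k]\log(1+1/\rho)\\
+O(1/K)(e_{k-1}+a_k)+2\eta,
\end{multline}
where expectations in this step are conditional on the past.

Write $L=L_{k-1}$ and $\ell=\ell_{k-1}$. Either $L=\ell$, or $e_{k-1}=1$ and $L=\ell+1>K/2$. Since $a_k$ is fixed, $G_k$ is an injective function of $Z_k$. So $\Delta_k=\E\log(P_L(Z_k)/Q_k(G_k))$.

Let $B$ be the event that $P_\ell(Z_k)=0$ or $P_\ell(G_k)=0$. It can occur in two ways. Either $e_{k-1}=1$ and some $X_{k,i}$ equals $L$, or $a_k=1$, the round is sparse, and all uncertain queues are listed. Hence
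\[
P(B)\le e_{k-1}Kr^{K/2}+a_k(2/3)^{K/2}.
\]
On $B$ the log-ratio is at most $O(K\log K)$, by the uniform part of $Q_k$. This contribution is absorbed in the $O(1/K)$ term of \eqref{eq:round}. Outside $B$ the log-ratio is at most $2\eta+\log\Lambda_1+\log\Lambda_2$, where
\[
\Lambda_1=\frac{P_L(Z_k)}{P_\ell(Z_k)},\qquad\Lambda_2=\frac{P_\ell(Z_k)}{P_\ell(G_k)}.
\]
On $B$ we set $\Lambda_1=\Lambda_2=1$.

If $e_{k-1}=0$, then $\Lambda_1=1$. Suppose $e_{k-1}=1$, and let $p_L$ be the mass function of $\mathrm{Bin}(L,r)$. The variable $Z_k$ is a function of $(X_{k,i})_i$. It determines each $X_{k,i}$, except at uncertain queues, where $X_{k,i}\le1$. So a value in the support of $P_\ell$ arises only from vectors in $\{0,\dots,\ell\}^K$. Applying the Cauchy--Schwarz inequality on each preimage gives
\[
\E[\Lambda_1;B^c]\le\Big(\sum_{y=0}^{\ell}\frac{p_L(y)^2}{p_\ell(y)}\Big)^K.
\]
We have $p_L(y)/p_\ell(y)=L(1-r)/(L-y)$. By \eqref{eq:inv} with $\mu=(L+1)(1-r)$, the inner sum is at most
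\[
\frac L{L+1}\Big(1+\frac1\mu+\frac8{\mu^2}\Big)\le1+\frac r\mu+\frac8{\mu^2}=1+O(K^{-2}).
\]
Jensen's inequality now gives $\E\log\Lambda_1\le O(1/K)\,e_{k-1}$.

Next, $\Lambda_2=1$ unless $a_k=1$ and the round is sparse. In that case, condition also on $u_k$, and write $U=U_k$ and $\theta=\theta_L$. The number $F$ of unlisted background queues is $\mathrm{Bin}(U,1-\theta)$. Outside $B$ we have $F\ge1$, and $\Lambda_2$ is a ratio of consecutive binomial probabilities with parameter $\theta_\ell$. By \eqref{eq:theta},
\[
\Lambda_2=\frac L\ell\cdot\frac{1-\theta}{\theta}\Big(\frac{U+1}F-1\Big).
\]
Using \eqref{eq:inv} with $\mu=(U+1)(1-\theta)\ge K/6$, we obtain
\[
\E[\Lambda_2;B^c\mid u_k]\le\frac L\ell\Big(1+\frac{1+8/\mu}{\theta\mu}+\theta^{U-1}\Big).
\]
Here $L/\ell\le1+2/K$, and it remains to bound $\theta\mu$ from below.

If $L=1$, at most one queue was listed in round $k-1$, and every $X_{k,i}\le1$. Thus $U\ge K-1$ and $\theta\mu\ge Kr(1-r)$. If $L\ge2$, then $\theta_2\le\theta\le2/3$ and $\theta_2\le1/3$. Thus
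\[
\theta\mu\ge\frac K2\theta_2(1-\theta_2)=\rho\,\frac{1-r}{(1+r)^2}.
\]
In both cases $\theta\mu\ge\rho(1-O(1/K))$. Given $u_k$, the event $B$ is either certain or has probability $\theta^U$. So Jensen's inequality gives
\[
\E[\log\Lambda_2\mid u_k]\le\log(1+1/\rho)+O(1/K).
\]
Since $a_k-e_k$ is the indicator of the case considered, \eqref{eq:round} follows.

\textbf{Step 2: One epoch.} Number the rounds of an epoch $1,\dots,m$, and put $s_i=\ell_1+\dots+\ell_i$. The epoch has length $s_m+j\ge\tau$. Its last round starts at offset $s_{m-1}+j-e_m<\tau$. Hence one of the following holds:
\begin{enumerate}
\item[(i)] $s_{m-1}+j<\tau\le s_m+j$;
\item[(ii)] $s_{m-1}+j=\tau$, $j\ge1$, and round $m$ is crowded.
\end{enumerate}
Call a pair $(m,j)$ with $j\ge0$ \emph{admissible} if it satisfies (i) or (ii). Given the earlier epochs, this depends only on the first $m$ reports of the epoch.

Fix an infinite sequence of reports in the supports of the $Q_k$, with the $\ell_k$ computed as if the epoch never ended. For each $j$, at most one $m$ satisfies (i). A crowded round has $\ell_k\ge K/2$, so distinct pairs satisfying (ii) have values of $j$ at least $K/2$ apart. Therefore, for $0<x<1$,
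\begin{equation}
\label{eq:kraft}
\sum_{(m,j)\text{ admissible}}x^{1+j}\le\frac x{1-x}+\frac{x^2}{1-x^{K/2}}.
\end{equation}
Choose $x$ so that the right side is $1$, and put $\alpha=\log(1/x)$. The number $1/\lambda$ solves $x/(1-x)+x^2=1$, so
\[
\log\lambda<\alpha\le\log\lambda+O(2^{-K/2}).
\]

Give the record $(G_1,\dots,G_m,j)$ of an epoch the weight $x^{1+j}\prod_kQ_k(G_k)$ if $(m,j)$ is admissible, and zero otherwise. Averaging \eqref{eq:kraft} over reports drawn successively from the $Q_k$ shows that these weights sum to at most one. Their product over the epochs is therefore a test measure on transcripts.

\textbf{Step 3: Summation.} The sum of $1+j$ over the epochs is at most $1+\sum_k(b_k+e_k)$. By Lemma \ref{lem:dual}(a),
\[
I(W;G)\le\alpha+\alpha\,\E\sum_k(b_k+e_k)+\E\sum_k\Delta_k.
\]
For $\rho\ge5/6$ we have $1+1/\rho\le2.2<\lambda$. There are at most $n$ rounds, so \eqref{eq:round} gives
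\[
I(W;G)\le\alpha+\big(\alpha+O(1/K)\big)\E\sum_k(a_k+b_k)+2\eta n.
\]
Every packet of Alice or Bob occupies a spare slot. By \eqref{eq:spare}, $\E\sum_k(a_k+b_k)\le(1-\rho)n+o(n)$. Dividing by $n$ proves the theorem.

\end{document}
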